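\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sign}{\mathrm{sign}}

\begin{document}

\title{\bf The Double AR Model Without Intercept: an Elementary Proof of the Asymptotics of the QMLE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the theorem of Li, Guo and Zhu that the quasi-maximum likelihood estimator (QMLE) in the double AR model without intercept is strongly consistent and asymptotically normal. Their proof invokes a strong law and a central limit theorem for martingales. Here the first is replaced by one application of the Cauchy--Schwarz inequality, and the second by one exact identity. No assumption is added, and no truncation, stopping time, subsequence or limit theorem for dependent variables is used. The same identity also gives the limiting distribution of the QMLE when the third moment of the innovation is not zero, a case which the original theorem excludes.
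\end{abstract}

\section{Introduction}

Double autoregressive (DAR) models let past observations drive both the conditional mean and the volatility of a time series; see Weiss (1984) and Ling (2004). Li, Guo and Zhu (2019), hereafter LGZ, introduced the first-order model without intercept, which they named DARWIN:
\begin{equation}\label{model}
y_t=\phi_0y_{t-1}+\eta_t\sqrt{\alpha_0y_{t-1}^2},\qquad t\ge1.
\end{equation}
Here $\phi_0$ is real, $\alpha_0>0$, the $\eta_t$ are independent and identically distributed (i.i.d.) copies of a variable $\eta$, and $\eta_t$ is independent of $\F_{t-1}=\sigma(y_0,\dots,y_{t-1})$. The case $\phi_0=0$ is due to Hafner and Preminger (2015).

With a positive intercept, inference depends on the sign of the Lyapunov exponent $\gamma_0=E\log|\phi_0+\eta\sqrt{\alpha_0}|$; see Ling (2004) for the stationary case, and Ling and Li (2008) and Chen, Li and Ling (2014) for the non-stationary one. For model (\ref{model}), the main theorem of LGZ, their Theorem 4.1, says that the quasi-maximum likelihood estimator (QMLE) is strongly consistent and asymptotically normal whatever $\gamma_0$ may be. Since $\eta$ need not be symmetric, the estimator is built from dependent and non-stationary terms. LGZ pass this difficulty to two general results, the strong law in Hall and Heyde (1980, Theorem 2.19) and the martingale central limit theorem of Brown (1971). We know of no other proof in the literature.

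Our purpose is to show that each of these two citations can be replaced by a few lines of direct calculation. Put $s_t=\sign(y_t)$, with $\sign(0)=1$, and $\xi_t=s_{t-1}\eta_t$, a variable which already appears in LGZ. Then
\begin{equation}\label{ratio}
y_t=(\phi_0+\xi_t\sqrt{\alpha_0})\,y_{t-1},
\end{equation}
so that $\xi_t$ is $\F_t$-measurable as long as the process does not vanish. Moreover, for $s=\pm1$,
\begin{equation}\label{two}
\mbox{given $\F_{t-1}$, the variable $\xi_t$ has the law of $s\eta$ on the event $\{s_{t-1}=s\}$.}
\end{equation}
Two observations then prove the theorem. First, the \emph{squared} sample means of $\{\xi_t\}$ have summable increments in $L^1$, so they converge almost surely (a.s.). Second, by (\ref{two}) only two conditional laws occur, so two Taylor expansions control all the conditional characteristic functions at once.

Sections 2 and 3 briefly derive the two other theorems of LGZ from (\ref{ratio}) and (\ref{two}), keeping their numbering. Section 4 states the main theorem, compares the proof with earlier arguments, and treats skewed innovations. Section 5 concludes, and the Appendix contains the proofs for Sections 3 and 4.

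\section{Sample path properties}

In this section and the next, $\eta$ is symmetric, $P(y_0=0)=0$, and
\begin{equation}\label{var}
\sigma_{\gamma_0}^2=\mathrm{var}(\log|\phi_0+\eta\sqrt{\alpha_0}|)\in(0,\infty).
\end{equation}
The two laws in (\ref{two}) then coincide, so $\xi_t$ is independent of $\F_{t-1}$ and distributed as $\eta$. By (\ref{var}) the factors in (\ref{ratio}) are a.s.\ nonzero, and so is every $y_t$. Hence the $\xi_t$ are i.i.d., and
\begin{equation}\label{walk}
\log|y_n|=\log|y_0|+\sum_{t=1}^nU_t,\qquad U_t=\log|\phi_0+\xi_t\sqrt{\alpha_0}|,
\end{equation}
is a random walk whose steps have mean $\gamma_0$ and variance $\sigma_{\gamma_0}^2$.

Let $[\,\cdot\,]$ denote the integer part, $\mathbb{B}$ a standard Brownian motion, and $\Longrightarrow$ weak convergence. For such a walk, Donsker's theorem (Billingsley, 1999) states that $n^{-1/2}\sum_{t\le[nr]}(U_t-\gamma_0)\Longrightarrow\sigma_{\gamma_0}\mathbb{B}(r)$ in the Skorokhod space $\mathbb{D}[0,1]$. This process differs from $n^{-1/2}\log|y_{[nr]}|-r\gamma_0\sqrt n$ by at most $n^{-1/2}(|\log|y_0||+|\gamma_0|)$, uniformly in $r$. As exponentiation is continuous on $\mathbb{D}[0,1]$, we obtain the following.

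\medskip
{\bf Theorem 2.1} (LGZ). {\it Under the assumptions of this section, as $n\to\infty$,
\[
|y_{[nr]}|^{1/\sqrt n}\exp(-r\gamma_0\sqrt n)\Longrightarrow\exp\{\sigma_{\gamma_0}\mathbb{B}(r)\}\quad\mbox{in }\mathbb{D}[0,1].
\]}

\section{Estimation of Lyapunov exponent}

LGZ estimate $\gamma_0$ by $\widehat\gamma_n=n^{-1}(\log|y_n|-\log|y_0|)$, the average step of the walk (\ref{walk}).

\medskip
{\bf Theorem 3.1} (LGZ). {\it Under the assumptions of Section 2, $\mathrm{(i)}$ $E\widehat\gamma_n=\gamma_0$; $\mathrm{(ii)}$ $\widehat\gamma_n\to\gamma_0$ a.s.; and $\mathrm{(iii)}$ $\sqrt n(\widehat\gamma_n-\gamma_0)\Longrightarrow N(0,\sigma_{\gamma_0}^2)$.}

\medskip
Theorems 2.1 and 3.1 are included for completeness, and the argument for them is essentially that of LGZ. Its pathwise form merely dispenses with their auxiliary process and with their assumption that $y_0$ is symmetric.

\section{Quasi-maximum likelihood estimation}

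We now drop symmetry and (\ref{var}). The Gaussian QMLE $\widehat\theta_n=(\widehat\phi_n,\widehat\alpha_n)^\T$ of $\theta_0=(\phi_0,\alpha_0)^\T$ consists of the sample mean and sample variance of the ratios $y_t/y_{t-1}$:
\begin{equation}\label{qmle}
\widehat\phi_n=\frac1n\sum_{t=1}^n\frac{y_t}{y_{t-1}},\qquad
\widehat\alpha_n=\frac1n\sum_{t=1}^n\Big(\frac{y_t}{y_{t-1}}-\widehat\phi_n\Big)^2.
\end{equation}
As in LGZ, it is understood that $y_t\ne0$ a.s.\ for all $t\ge0$, since otherwise the estimator is undefined. Write $\kappa_j=E\eta^j$.

\medskip
{\bf Theorem 4.1} (LGZ). {\it Let $\eta$ have mean zero and variance one. Then
\begin{description}
\item $\mathrm{(i)}$ $E\widehat\phi_n=\phi_0$ and $E\widehat\alpha_n=(1-1/n)\alpha_0$;
\item $\mathrm{(ii)}$ $\widehat\theta_n\to\theta_0$ a.s.;
\item $\mathrm{(iii)}$ when also $\kappa_3=0$ and $\kappa_4<\infty$,
\[
\sqrt n(\widehat\theta_n-\theta_0)\Longrightarrow N\big(0,\ \mathrm{diag}(\alpha_0,(\kappa_4-1)\alpha_0^2)\big).
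\]
\end{description}}

{\it Remark 4.1.} The proof in LGZ is short on the page because the work is done in the theorems it cites. The Hall--Heyde strong law rests on truncation, martingale convergence and Kronecker's lemma. Brown's theorem rests on stopping the conditional variance and on Lindeberg estimates, and its hypotheses must then be checked. One could substitute lighter known results. Rajchman's strong law for uncorrelated variables (Chung, 1974, Theorem 5.1.2) suffices for (ii); its proof applies Chebyshev's inequality and the Borel--Cantelli lemma along the squares, and again to the maxima between them. The central limit theorem of McLeish (1974) suffices for (iii); its proof still needs a stopping time and uniform integrability. The proof in the Appendix has none of these steps. The short martingale central limit theorem in Moshayedi (2020, Theorem 8.19) is closer in spirit, but it assumes bounded conditional third moments, which here would require $E\eta^6<\infty$.

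\medskip
{\it Remark 4.2.} The reduction (\ref{reduce}) and the proof of (i) are those of LGZ. Estimate (\ref{bv}) is a discrete form of the usual proof of the one-dimensional Sobolev inequality, which applies Cauchy--Schwarz to $(f^2)'=2ff'$. We have not seen it used for the strong law, but claim no priority for it. Identity (\ref{wald}) is a conditional form of the identity of Wald (1944), and normalizations of this kind underlie the standard proofs of martingale central limit theorems, including Brown's. What is special here is that the normalizing exponent is an average of two deterministic numbers, so that it needs no estimation.

\medskip
{\it Remark 4.3.} The only strong law we quote is Kolmogorov's, for the i.i.d.\ variables $\eta_t^2$. LGZ use it too, and it is itself a special case of (ii). Indeed, given an integrable $X\ge0$, take $\phi_0=0$, $\alpha_0=y_0=1$ and a symmetric $\eta$ with $\eta^2=(1+X)/(1+EX)$. Then $\widehat\alpha_n+\widehat\phi_n^2=n^{-1}\sum_{t=1}^n\eta_t^2$.

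\medskip
LGZ impose $\kappa_3=0$ out of concern that the expectation of $\bar s_n=n^{-1}\sum_{t=1}^ns_{t-1}$ might have no limit; see their Remark 4.1. In fact the limit always exists, and the condition can be removed. Define $c$ and $\rho\in[-1,1]$ by the two equations
\[
c+\rho s=E\,\sign(\phi_0s+\eta\sqrt{\alpha_0}),\qquad s=\pm1,
\]
and let
\[
\Sigma(\mu)=\begin{pmatrix}\alpha_0&\alpha_0^{3/2}\kappa_3\mu\\ \alpha_0^{3/2}\kappa_3\mu&(\kappa_4-1)\alpha_0^2\end{pmatrix}.
\]

{\bf Theorem 4.2.} {\it Let $\eta$ have mean zero, variance one and $\kappa_4<\infty$.
\begin{description}
\item $\mathrm{(i)}$ If $\rho<1$, then $\bar s_n\to\mu=c/(1-\rho)$ in $L^2$, and $\sqrt n(\widehat\theta_n-\theta_0)\Longrightarrow N(0,\Sigma(\mu))$.
\item $\mathrm{(ii)}$ If $\rho=1$, then $s_t=s_0$ a.s.\ for all $t$, and $\sqrt n(\widehat\theta_n-\theta_0)\Longrightarrow N(0,\Sigma(s_0))$ conditionally on $s_0$.
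\end{description}}

\section{Concluding remarks}

The ratio $y_t/y_{t-1}$ in the DARWIN model depends on the past only through one sign. For this reason the asymptotics of the QMLE need no more machinery than those of the mean and variance of an i.i.d.\ sample. The argument for consistency applies to the averages of any orthonormal sequence. The argument for normality uses the fact that there are only finitely many conditional laws, so it does not carry over as it stands to DAR models with an intercept or of higher order.

\section*{Appendix: Technical Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proof of Theorem 3.1}

By (\ref{walk}), $\widehat\gamma_n$ is the sample mean of the i.i.d.\ variables $U_1,\dots,U_n$. This gives (i), and (ii) and (iii) are the classical strong law and central limit theorem. \qed

\subsection*{Proof of Theorem 4.1}

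Apart from basic integration theory and Slutsky's lemma, we use three textbook facts (Chung, 1974).
\begin{description}
\item (F1) Sample means of integrable i.i.d.\ variables converge a.s.\ to their expectation.
\item (F2) If $EX=0$ and $EX^2=v<\infty$, then $Ee^{iuX}=1-vu^2/2+o(u^2)$ as $u\to0$.
\item (F3) Random vectors converge weakly to a given law if their characteristic functions converge pointwise to that of the law.
\end{description}
Let $m_n=n^{-1}\sum_{t=1}^n\xi_t$. Since $\xi_t^2=\eta_t^2$, substituting (\ref{ratio}) in (\ref{qmle}) gives
\begin{equation}\label{reduce}
\widehat\phi_n=\phi_0+\sqrt{\alpha_0}\,m_n,\qquad
\widehat\alpha_n=\alpha_0\Big(\frac1n\sum_{t=1}^n\eta_t^2-m_n^2\Big).
\end{equation}

(i) By (\ref{two}), $E(\xi_t\mid\F_{t-1})=0$ and $E\xi_t^2=1$, so the $\xi_t$ are centered and orthonormal. Thus $Em_n=0$ and $E(m_km_n)=1/n$ for $k\le n$, and (i) follows from (\ref{reduce}).

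\medskip
(ii) The same formula gives $E(m_{n+1}-m_n)^2=\frac1n-\frac1{n+1}\le n^{-2}$ and $E(m_{n+1}+m_n)^2\le4/n$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{bv}
E\sum_{n\ge1}|m_{n+1}^2-m_n^2|\le\sum_{n\ge1}2n^{-3/2}<\infty.
\end{equation}
Hence $m_n^2$ converges a.s. The limit is zero by Fatou's lemma, as $Em_n^2=1/n$. Now (ii) follows from (\ref{reduce}) and (F1) applied to $\eta_t^2$.

\medskip
(iii) Fix real $a,b$ and let $g(x)=ax+b(x^2-1)$. For $s=\pm1$, the variable $g(s\eta)$ has mean zero and variance
\[
v(s)=a^2+2ab\kappa_3s+b^2(\kappa_4-1).
\]
Taking logarithms in (F2), for large $n$ we can write $Ee^{ig(s\eta)/\sqrt n}=e^{-w_n(s)/n}$, with complex numbers $w_n(s)\to v(s)/2$. Put
\[
Z_n=\frac1{\sqrt n}\sum_{t=1}^ng(\xi_t),\qquad W_n=\frac1n\sum_{t=1}^nw_n(s_{t-1}).
\]
The factor $\exp\{ig(\xi_t)/\sqrt n+w_n(s_{t-1})/n\}$ is bounded and $\F_t$-measurable, and by (\ref{two}) its conditional mean given $\F_{t-1}$ is one. Multiplying these factors and conditioning successively, we get
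\begin{equation}\label{wald}
Ee^{iZ_n+W_n}=1.
\end{equation}
Now use $\kappa_3=0$. Then $v(1)$ and $v(-1)$ have a common value $v_*$, and $W_n$, being a convex combination of $w_n(1)$ and $w_n(-1)$, tends to $v_*/2$ uniformly over the sample space. By (\ref{wald}),
\begin{equation}\label{cf}
\big|e^{v_*/2}Ee^{iZ_n}-1\big|\le E\big|e^{v_*/2}-e^{W_n}\big|\to0.
\end{equation}
As $a,b$ are arbitrary, (F3) gives $n^{-1/2}\sum_{t=1}^n(\xi_t,\eta_t^2-1)^\T\Longrightarrow N(0,\mathrm{diag}(1,\kappa_4-1))$. Since $E(\sqrt n\,m_n^2)=n^{-1/2}\to0$, (iii) follows from (\ref{reduce}). \qed

\subsection*{Proof of Theorem 4.2}

Dividing (\ref{model}) by $|y_{t-1}|$ shows that $s_t=\sign(\phi_0s_{t-1}+\eta_t\sqrt{\alpha_0})$, so $E(s_t\mid\F_{t-1})=c+\rho s_{t-1}$. The variables $d_t=s_t-c-\rho s_{t-1}$ are therefore orthogonal with $Ed_t^2\le1$, whence
\[
(1-\rho)\bar s_n-c=\frac1n\sum_{t=1}^nd_t-\frac{s_n-s_0}{n}\to0\quad\mbox{in }L^2.
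\]

(i) If $\rho<1$, this gives $\bar s_n\to\mu$ in $L^2$. Identity (\ref{wald}) was proved without using $\kappa_3=0$. Since $v(\cdot)$ is affine,
\[
|W_n-v(\bar s_n)/2|\le\max_{s=\pm1}|w_n(s)-v(s)/2|\to0.
\]
So $W_n$ is uniformly bounded and tends to $v(\mu)/2$ in probability. By bounded convergence, (\ref{cf}) holds with $v_*=v(\mu)$. We conclude from (F3) and (\ref{reduce}) as before.

\medskip
(ii) If $\rho=1$, then $|c\pm1|\le1$ forces $c=0$. Thus $E(s_ts_{t-1})=1$, that is, $s_t=s_{t-1}$ a.s. On an event $\{s_0=s\}$ of positive probability we have $\bar s_n=s$, and conditioning on this event preserves (\ref{two}). The argument for (i) then applies with $\mu=s$. \qed

\begin{center}
{\bf REFERENCES}
\end{center}

\begin{description}
\item \textsc{Billingsley, P.} (1999). \textit{Convergence of Probability Measures}, 2nd ed. Wiley, New York.

\item \textsc{Brown, B. M.} (1971). Martingale central limit theorems. \textit{Ann. Math. Statist.} \textbf{42}, 59--66.

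\item \textsc{Chen, M.}, \textsc{Li, D.} and \textsc{Ling, S.} (2014). Non-stationarity and quasi-maximum likelihood estimation on a double autoregressive model. \textit{J. Time Ser. Anal.} \textbf{35}, 189--202.

\item \textsc{Chung, K. L.} (1974). \textit{A Course in Probability Theory}, 2nd ed. Academic Press, New York.

\item \textsc{Hafner, C. M.} and \textsc{Preminger, A.} (2015). An ARCH model without intercept. \textit{Econom. Lett.} \textbf{129}, 13--17.

\item \textsc{Hall, P.} and \textsc{Heyde, C. C.} (1980). \textit{Martingale Limit Theory and Its Application}. Academic Press, New York.

\item \textsc{Li, D.}, \textsc{Guo, S.} and \textsc{Zhu, K.} (2019). Double AR model without intercept: an alternative to modeling nonstationarity and heteroscedasticity. \textit{Econometric Rev.} \textbf{38}, 319--331. Statements and proofs are cited here from the 2015 version, arXiv:1506.01391.

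\item \textsc{Ling, S.} (2004). Estimation and testing stationarity for double-autoregressive models. \textit{J. Roy. Statist. Soc. Ser. B} \textbf{66}, 63--78.

\item \textsc{Ling, S.} and \textsc{Li, D.} (2008). Asymptotic inference for a nonstationary double AR(1) model. \textit{Biometrika} \textbf{95}, 257--263.

\item \textsc{McLeish, D. L.} (1974). Dependent central limit theorems and invariance principles. \textit{Ann. Probab.} \textbf{2}, 620--628.

\item \textsc{Moshayedi, N.} (2020). Lectures on probability theory. arXiv:2010.16280.

\item \textsc{Wald, A.} (1944). On cumulative sums of random variables. \textit{Ann. Math. Statist.} \textbf{15}, 283--296.

\item \textsc{Weiss, A. A.} (1984). ARMA models with ARCH errors. \textit{J. Time Ser. Anal.} \textbf{5}, 129--143.
\end{description}

\end{document}
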